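# Energy Autarky under a Clear Sky: The Computational Cost of a Sloped Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Autarky by Scheduling* asks whether non-preemptive jobs with time windows can run on forecast energy and a battery alone. We ask whether a regular forecast makes this problem easier, and find that a slope is enough to cause a new kind of hardness. If start times are real, then for every fixed nonnegative piecewise linear forecast the problem is in NP when all pieces are flat, and ∃ℝ-complete otherwise. If start times are integers and the forecast is encoded by its pieces, then any constant number of jobs is tractable on flat pieces, while two jobs are weakly NP-hard once slopes are allowed. The original encoding lists every time step. For it, we prove W[1]-hardness in the number $n$ of jobs, for every fixed battery of positive capacity and loading speed and even for strictly increasing forecasts. This settles a question of Bredereck, Fluschnik, and Heeger. For the same encoding and arbitrary forecasts, we give an $(n/\varepsilon)^{O(n)}\cdot\mathrm{poly}$-time algorithm that either refutes autarky or finds a schedule whose external energy is at most $\varepsilon$ times the battery capacity.

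## 1 Introduction

A household with solar panels and a battery can avoid buying energy by running its appliances at the right times. Bredereck, Fluschnik, and Heeger [2] formalized this task as *Autarky by Scheduling* (AbS). They proved it NP-hard by reductions that pack many jobs, and all but one of these reductions work without a battery.

The weather plays almost no part in these proofs, but it shows up in their experiments. For rooftop systems, the running time of their integer program is weakly correlated with how irregular the forecast is compared to a clear sky. This suggests a question: *is a clear sky easier?* The question matters most for households, which have few jobs but a fine time resolution. Packing is then no obstacle, and one may hope that a forecast with a short description leads to a short computation.

We show that this hope holds for forecasts made of few flat pieces and fails for a single straight ramp. The reason is that a battery integrates. Under a linear forecast, the energy collected before a job starts is quadratic in the start time, and overlapping jobs can combine such quantities into arbitrary systems of quadratic equations.

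**Our Contributions.** We study AbS, a variant with a compactly encoded forecast, and a variant with real start times (see Table 1). Our main tool is a simulation of equation systems that works for every *rechargeable* battery, that is, every battery with positive capacity and loading speed (Lemma 5).

For real start times, it yields a dichotomy over all fixed nonnegative piecewise linear forecasts. It also yields instances that are feasible, but not on any rational time grid. For AbS itself, it answers Question (Q1) of [2] in the negative: unless FPT = W[1], the problem is not fixed-parameter tractable in the number of jobs. We complement this with a parameterized approximation scheme. Under the Exponential Time Hypothesis, its exponent is optimal up to a logarithmic factor.

| Variant | Upper bounds | Lower bounds |
|---|---|---|
| Real start times | in NP for flat pieces or without battery (Thm. 2) | ∃ℝ-complete for every fixed nonnegative forecast with a sloped piece (Thm. 6) |
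| Integer start times, forecast given by $p$ linear pieces | $(n+p)^{O(n)}\cdot$poly for flat pieces or without battery (Thm. 2); polynomial for $n=1$ (Thm. 3) | weakly NP-hard for $n=2$, $p=5$ (Thm. 4) and for $n=O(1)$, $p=1$ (Cor. 8) |
| AbS as in [2] | external energy at most $\varepsilon b_c$ on yes-instances in $(n/\varepsilon)^{O(n)}\cdot$poly (Thm. 9) | W[1]-hard in $n$, even for strictly increasing forecasts (Thm. 10) |

*Table 1: Results for $n$ jobs and battery capacity $b_c$.*

The main text explains the ideas. Statements marked (★) are proved in full in the appendix.

## 2 Preliminaries

For FPT, W[1], and the Exponential Time Hypothesis (ETH), see [4]. The class ∃ℝ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations has a real solution [15]. It contains NP, and the inclusion is believed to be strict. We use the following results.

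- **(F1)** Integer linear feasibility in $n$ variables is decidable in $n^{O(n)}\cdot\mathrm{poly}$ time [8, 10].
- **(F2)** Given positive integers $a,b,c$ in binary, it is NP-hard to decide whether $x^2\equiv a \pmod b$ for some integer $0<x<c$ [11].
- **(F3)** It is ∃ℝ-hard to decide whether a system of equations of the forms $x=1$, $x+y=z$, and $xy=1$ has a solution with all variables in $[1/2,2]$ [1].
- **(F4)** A problem is in ∃ℝ if it has real certificates that a real RAM verifies in polynomial time [5].
- **(F5)** In *Partitioned Subgraph Isomorphism* we are given a graph with $h$ edges and no isolated vertices, and a relation $E_{ij}\subseteq\{0,\dots,N-1\}^2$ for each edge $ij$. We ask for values $x_i$ with $(x_i,x_j)\in E_{ij}$ for all edges. This is W[1]-hard in $h$, and under ETH it has no $f(h)\,N^{o(h/\log h)}$-time algorithm [4, 12].

## 3 Model, Problem Definition, and Parameters

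**The Model.** We write the model of [2] so that it also covers real start times. The forecast is a function $F$ on $[0,\tau)$. A job $J_j=(r_j,d_j,\ell_j,e_j)$ has a release date, a deadline, a length $\ell_j>0$, and a power $e_j>0$. A schedule $\pi$ picks start times $\pi_j\in[r_j,d_j-\ell_j]$, and $J_j$ is active on $[\pi_j,\pi_j+\ell_j)$. The *net power* $D_\pi(t)$ is $F(t)$ minus the total power of the jobs active at $t$.

A battery has an initial level $b_0$, a capacity $b_c\ge b_0\ge 0$, a loading speed $b_\ell\ge 0$, and efficiencies $\lambda_{\rm in},\lambda_{\rm out}\in(0,1]$. It is *lossless* if both efficiencies are 1. *Without battery* means $b_c=0$. Let

$$\psi(D)=\begin{cases}\min\{b_\ell,\lambda_{\rm in}D\}&\text{if }D\ge0,\\ D/\lambda_{\rm out}&\text{if }D<0,\end{cases}\qquad S_\pi(t)=\int_0^t\psi(D_\pi(u))\,du .$$

Energy above the capacity is discarded, so the battery level at time $t$ is

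$$\min\Big\{b_0+S_\pi(t),\ b_c+S_\pi(t)-\max_{s\le t}S_\pi(s)\Big\}.$$

The schedule is *feasible* if this level is never negative, that is, if

$$S_\pi(t)\ge-b_0\quad\text{and}\quad S_\pi(t)-S_\pi(s)\ge-b_c\qquad\text{for all }0\le s\le t\le\tau.\tag{1}$$

A monotone function attains its extrema on an interval at the endpoints. This gives the following.

**Observation 1.** *If $0=z_0\le\dots\le z_r=\tau$ and $S_\pi$ is monotone on each $[z_i,z_{i+1}]$, then it suffices to check (1) for $s,t\in\{z_0,\dots,z_r\}$.*

**Problem Definition.** Each of the following problems asks whether a feasible schedule exists. All input numbers are rational and encoded in binary.

- **AbS.** The horizon $\tau$ and all release dates, deadlines, lengths, and start times are integers. The forecast is constant on each step $[t,t+1)$ and is given as a list of $\tau$ values.
- **Compact AbS.** This is AbS with the list given as $p$ *pieces*, each an arithmetic progression.
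- **Continuous AbS.** Start times are real, and $F$ is piecewise linear with $p$ pieces. Jumps between pieces are allowed.

The first problem is that of [2]. Their time step $t$ is our interval $[t-1,t)$, and unrolling their battery recursion gives the level above. A schedule *needs at most $w$ external energy* if it becomes feasible after the forecast values are raised by a total of at most $w$.

**Further Parameters.** We write $n$ for the number of jobs. The *delay* of $J_j$ is $\pi_j-r_j$, and its *events* are its start and its end. A job is *rigid* if it has only one possible start time. A *step forecast* has only constant pieces. A *ramp* is a forecast with a single piece, whose slope is nonzero.

## 4 Related Work

**Scheduling with a Battery.** The closest work is [2]. It solves AbS in $\phi^n\cdot\mathrm{poly}$ time, where $\phi$ is the largest number of start times of a job. It shows fixed-parameter tractability in $n$ without battery and leaves the case with a battery open. Fagnon et al. [6] classify a related problem by the capacity and efficiency of the battery. Their supply is constant by day and zero by night, and their lower bounds come from number partitioning. Schieber et al. [13] study throughput under energy harvesting, and Kumar et al. [9] study schedules that must include recharging sessions. We know of no earlier classification by the shape of the forecast.

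**Algebraic Hardness.** Many geometric problems are ∃ℝ-complete [15]. The plan of building gadgets for copying, addition, and one curved constraint is standard there, and we take it from Abrahamsen et al. [1]. What is new here is its realization by jobs and a battery. Algebraic obstacles are also known in speed scaling: Bunde [3] showed that optimal flow time under an energy budget cannot in general be expressed by radicals. The nonlinearity there comes from the power function, whereas our jobs have constant power. We are not aware of an earlier ∃ℝ-completeness result for scheduling such jobs.

**Ordered Constraints.** Our algorithms start by guessing the order of events, much as the battery-free algorithm of [2] guesses the order of jobs. The approximation scheme then uses the tractability of max-closed constraints, due to Jeavons and Cooper [7]. Its new ingredient is a way to make battery constraints max-closed. For the linear and integer programming background, see [14].

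## 5 Polynomial-Time Solvable Cases

If either the slopes or the battery are missing, then the problem is linear once the order of events is known.

**Theorem 2 (★).** *For step forecasts, and also without battery, Compact AbS and Continuous AbS are solvable in $(n+p)^{O(n)}\cdot\mathrm{poly}(|I|)$ time. In both cases Continuous AbS is in NP, and its yes-instances have rational feasible schedules.*

With slopes and a battery, the constraints become quadratic. This is harmless for a single job.

**Theorem 3 (★).** *Compact AbS is polynomial-time solvable if $n=1$.*

## 6 Hardness Results

### 6.1 Weak Hardness for Two Jobs

Theorem 2 handles any constant number of jobs in polynomial time. Unless P = NP, Theorem 3 does not extend even to two.

**Theorem 4 (★).** *Compact AbS is NP-hard even if $n=2$, $p=5$, the forecast is nonnegative, and the battery is lossless.*

In the reduction, one job uses up exactly one full battery. Delaying it by $x$ steps moves $x^2$ units of energy from the time after it to the time before it. Delaying a second, longer job by $y$ steps moves $by$ units in the same way. The two amounts must add up to a prescribed number. The hardness is weak, since the $\phi^n$ algorithm of [2] is pseudo-polynomial here.

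### 6.2 Simulating Systems of Equations

Fix $\sigma\in\{-2,0,2\}$. In *continuous mode*, let $R(t)=\sigma t$ and let variables range over $[0,m]$. In *discrete mode*, let $R(t)=\sigma\lfloor t\rfloor$ and let variables range over $\{0,\dots,m\}$. Here $m$ is a positive integer. Put $G(x)=\int_0^xR$. A *term* is a function

$$g(x)=G(x)+ax+\int_0^x\nu ,$$

where $a\ge2m$ is an integer and the *pattern* $\nu\colon[0,m)\to\{0,1\}$ is constant on each unit step. The term is *plain* if $\nu\equiv0$. A *system* consists of equations

$$c\pm g_1(x_{i_1})\pm\dots\pm g_r(x_{i_r})=0\qquad(c\in\mathbb Z,\ r\ge1).$$

Let $k$ be its number of variables and $q$ its total number of terms, counted with repetition. Let $U$ be an integer upper bound on $2m$, all coefficients $a$, and all $|c|$.

**Lemma 5 (★).** *Fix a rechargeable battery. From a system one can compute, in time polynomial in $k,q,U$, an instance with this battery that has the following properties. Start times are real in continuous mode and integers in discrete mode.*

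1. *There are $O(k+q)$ jobs. Their release dates, deadlines, and lengths are integers, and $\tau$ is polynomial in $k,q,U$.*
2. *The forecast is $F(t)=\theta\,(C+R(t)+\nu^*(t))>0$ for numbers $\theta,C>0$ and a $\{0,1\}$-valued function $\nu^*$ that is constant on each unit step.*
3. *The instance is feasible if and only if the system is solvable. In every feasible schedule, the delays of $k$ designated jobs form a solution.*
4. *The jobs and the forecast do not depend on $b_0$. In discrete mode, all powers and forecast values have a common denominator that is polynomial in $k,q,U$.*

*If all terms are plain, then $\nu^*\equiv0$, and the instance with its one-piece forecast is computable in time polynomial in $k,q,\log U$.*

*Proof sketch.* A job has only two events, so the main difficulty is to use a variable many times. We represent a variable by a chain of jobs in which consecutive jobs overlap. With equal delays, an overlap drains exactly one full battery. Delays therefore cannot decrease along the chain, and one further constraint makes them all equal.

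Every overlap now starts with a full battery and ends with an empty one. Delaying it by $x$ adds $g(x)$ to the preceding charging period and takes $g(x)$ from the following one. Long jobs of small power move energy between charging periods and so add up these contributions. ∎

Terms are expressive enough for our purposes. Let $g_0(x)=G(x)+2mx$. Each of the following takes a constant number of terms.

- **Linear expressions.** For an integer $c\ge0$ we have $cx=(g_0(x)+cx)-g_0(x)$. These terms are plain.
- **Squares.** We have $G(x)=g_0(x)-2mx$. In continuous mode with $\sigma=\pm2$, we get $x^2=\pm G(x)$. In discrete mode with $\sigma=2$, we get $x^2=G(x)+x$. These terms are plain.
- **Membership, in discrete mode.** Let $\chi$ be the indicator function of $A\subseteq\{0,\dots,m\}$. Let $\nu^\pm$ be 1 on $[u,u+1)$ exactly if $\chi(u+1)-\chi(u)=\pm1$. Then $x\in A$ is equivalent to
$$\chi(0)-1+\Big(g_0(x)+\int_0^x\nu^+\Big)-\Big(g_0(x)+\int_0^x\nu^-\Big)=0 .$$

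### 6.3 Hardness for a Single Ramp

**Theorem 6 (★).** *Continuous AbS is ∃ℝ-complete. This holds*

1. *for every fixed rechargeable battery, even if the forecast is a positive increasing ramp, and*
2. *for every fixed nonnegative piecewise linear forecast that is not a step forecast, with a lossless battery as part of the input.*

Theorems 2 and 6 together give the announced dichotomy. If start times are real, then unless NP = ∃ℝ no polynomial-time computable mixed integer linear program decides autarky under a sloped forecast. Refining the time grid does not give an exact method either.

**Corollary 7.** *For every rechargeable battery and every $k\ge 1$, Continuous AbS has a yes-instance with a ramp and $O(k)$ jobs in which every feasible schedule has a start time of algebraic degree $2^k$.*

*Proof.* Apply Lemma 5 in continuous mode with $\sigma=m=2$ to the equations $x_0=2$ and $x_i^2=x_{i-1}$ for $1\le i\le k$. Then some job starts at an integer plus $2^{1/2^k}$. This number has degree $2^k$ by Eisenstein's criterion. ∎

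For integer start times, the five pieces of Theorem 4 can be traded for a constant number of jobs.

**Corollary 8.** *There is a constant $n_0$ such that, for every fixed rechargeable battery, Compact AbS is NP-hard with at most $n_0$ jobs and a positive increasing ramp.*

*Proof.* Take an instance of (F2) and reduce $a$ modulo $b$. Use discrete mode with $\sigma=2$ and $m=c^2$. The congruence has a solution $0<x<c$ if and only if the system $x^2=a+by$, $x=1+v$, $x+w=c-1$ is solvable. This system has a constant number of terms, all plain, so Lemma 5 applies. ∎

## 7 Parameterized Complexity

We now turn to AbS in its original encoding, with the number of jobs as the parameter.

### 7.1 FPT Results

If a little external energy is tolerated, then the shape of the forecast no longer matters. We assume $b_c>0$, since the case $b_c=0$ is solved exactly in [2].

**Theorem 9 (★).** *Given an instance $I$ of AbS with $b_c>0$ and $\varepsilon\in(0,1/2]$, one can in $(n/\varepsilon)^{O(n)}\cdot\mathrm{poly}(|I|)$ time either conclude that $I$ is infeasible or find a schedule that needs at most $\varepsilon b_c$ external energy.*

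*Proof sketch.* Guess the order of the events. Between consecutive events we round *cumulative* energies, so the error depends on $n$ but not on $\tau$. This leaves a battery with integer levels $0,\dots,\kappa$, where $\kappa=O(n^2/\varepsilon)$. Guess its level at each event.

What remains are binary constraints on the event times. We also guess the rounded cumulative energies modulo $\kappa+1$, and one bit per event that tells whether the battery would fill up before it runs out. The constraints are then closed under taking maxima, and arc consistency solves them. ∎

### 7.2 W-hardness

Unless FPT = W[1], the tolerance in Theorem 9 cannot be removed, even for forecasts that never drop.

**Theorem 10 (★).** *For every fixed rechargeable battery, AbS is W[1]-hard when parameterized by $n$, and under ETH it has no $f(n)\,|I|^{o(n/\log n)}$-time algorithm. Under ETH, the task of Theorem 9 cannot be solved in $f(n)\,(|I|/\varepsilon)^{o(n/\log n)}$ time either. All of this holds for positive, strictly increasing forecasts, and also for positive forecasts with at most two values.*

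A forecast with two values is a step forecast with $p\le\tau$. Under ETH, the exponents in Theorem 2 for Compact AbS, in Theorem 9, and in the $\phi^n$ algorithm of [2] are therefore optimal up to a logarithmic factor.

## 8 Conclusion

In the worst case, a sky that brightens linearly is not easy. Together with a battery, one slope lets start times satisfy quadratic equations. If either the slope or the battery is removed, then only linear arithmetic remains.

**Computational and Parameterized Complexity.** Our copying gadget needs the forecast to have the same shape, up to a constant, in two places. It therefore does not cover curved forecasts such as a fixed parabola, and we leave these open. The increasing forecasts of Theorem 10 are ramps with a two-valued perturbation. We do not know whether AbS is W[1]-hard in $n$ on an exact ramp. The smallest possible $n_0$ in Corollary 8 is also open.

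**Big Picture.** Our hard instances use rigid background jobs and leave no energy to spare. They do not contradict the running times measured in [2]. They show that, for few jobs, the difficulty lies in the precision with which autarky is demanded. By Theorem 9, tolerating any fixed fraction of one battery charge makes AbS fixed-parameter tractable in any weather.

# Appendix

## A Additional Material for Section 5

### A.1 Proof of Theorem 2

Guess an order $0=z_0\le\dots\le z_r=\tau$ of the $2n$ events and the $p+1$ piece boundaries, with each start before the corresponding end. There are at most $(2n+p)^{2n}$ such orders. Each $z_i$ is a constant or a start time plus a constant. For each cell $[z_i,z_{i+1})$, the order determines its piece and the total power $L_i$ of its active jobs. The order and the time windows are linear constraints on $\pi$.

*Step forecasts.* On each cell, $S_\pi$ has a known constant slope. Hence every $S_\pi(z_i)$ is an affine function of $\pi$. By Observation 1, feasibility amounts to polynomially many linear inequalities.

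*No battery.* Now (1) says that $F\ge L_i$ on each nonempty cell. At most $4n$ cells have an event as an endpoint. Guess which of them are empty, and require $z_i=z_{i+1}$ for these. For every other cell, require that the affine function describing its piece is at least $L_i$ at $z_i$ and at $z_{i+1}$. For Compact AbS, use $z_{i+1}-1$ in place of $z_{i+1}$. These linear constraints are sufficient, and they are necessary for the correct guess.

For Compact AbS, we solve each system with (F1). For Continuous AbS, each system is a rational linear program of polynomial size. The guess is then an NP certificate, and a solvable program has a rational solution. ∎

### A.2 Proof of Theorem 3

Split the pieces wherever $F$ or $F-e_1$ passes $0$ or $b_\ell/\lambda_{\rm in}$. This gives at most $5p$ pieces. On each of them, both $\psi(F)$ and $\psi(F-e_1)$ are arithmetic progressions without a sign change.

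Guess the positions of the two events among the piece boundaries, as in A.1. Then $S_\pi$ is monotone on each cell, and every $S_\pi(z_i)$ is a polynomial of degree at most two in $\pi_1$. By Observation 1, we obtain $O(p^2)$ inequalities of degree at most two in one integer variable. Each excludes at most two intervals of $\{0,\dots,\tau\}$, which binary search finds exactly. It remains to test whether some value is not excluded. ∎

## B Additional Material for Section 6

### B.1 Proof of Theorem 4

Let $(a,b,c)$ be an instance of (F2) with $c\ge2$. Put $m=b+c$, $M=m^2$, and $K=(M-a)\bmod b$. The battery is lossless, with $b_0=K$ and $b_c=b_\ell=M$. The forecast is as follows.

| Piece | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Number of steps | $M$ | $m$ | $m$ | $1$ | $M$ |
| Value in step $u=0,1,\dots$ of the piece | $b$ | $b+2u+1$ | $b+2u+1$ | $b-K$ | $0$ |

Job $X$ has power $2m$ and length $m$, and starts at $M+x$ with $1\le x\le c-1$. Job $Y$ has power $b$ and length $M+2m+1$, and starts at $y$ with $0\le y\le M$. Thus $Y$ always covers pieces 2 to 4, and it covers the first $y$ steps of piece 5. The net power never exceeds $M$, so the loading speed plays no role.

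Before $X$ starts, the net power is nonnegative and sums to $by+x^2$. While $X$ runs, it takes each of the negative values $2u+1-2m$, $0\le u<m$, exactly once. These values sum to $-M$. Hence the battery lasts through $X$ if and only if $K+by+x^2\ge M$, and in that case it is empty afterwards.

The rest of piece 3 then charges $M-x^2$, and pieces 4 and 5 drain $K+by$. So the schedule is feasible if and only if

$$x^2+by=M-K.\tag{2}$$

We claim that the congruence is solvable if and only if a feasible schedule exists.

(⇒) Let $x^2\equiv a\pmod b$ with $0<x<c$. Then $M-K-x^2$ is divisible by $b$. It lies in $[0,M]$ because $M-x^2>b>K$. So some admissible $y$ satisfies (2).

(⇐) Equation (2) gives $x^2\equiv M-K\equiv a\pmod b$. ∎

### B.2 Proof of Lemma 5

We multiply $b_0$, $b_c$, and $b_\ell$ by $H/b_c$, where $H$ is chosen below, and build an instance for this battery of capacity $H$. Multiplying the forecast and all powers by $\theta=b_c/H$ then gives an equivalent instance for the original battery. In this proof, $b_c$ and $b_\ell$ denote the original values.

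Let $e=2U+2$. Let $M$ be the least even integer with

$$M\ge2U+2(q+2)em\qquad\text{and}\qquad M\ge2b_c/b_\ell .$$

For a term $g$, write $g'=R+a+\nu$. Then $0\le g'\le e-1$ on $[0,m)$. Hence $0\le g\le em$, and $f_g(x)=ex-g(x)$ is strictly increasing on $[0,m]$.

**Slots.** Time is divided into *slots* of integer length, and $u$ denotes the time since the beginning of a slot. Each slot has a *profile* $w(u)=\alpha+R(u)+\nu(u)$, with a constant $\alpha$ and a pattern $\nu$ that may be zero.

Every non-rigid job owns a *start slot* and a later *end slot* of the same length. No slot has two owners. The job is released at the beginning of its start slot and is due at the end of its end slot. Its length is the distance between the beginnings of the two slots. With delay $x$, it therefore starts and ends at local time $u=x$.

We want the net power to be as follows, where $e_J$ is the power of the owner and $x$ its delay:

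$$\begin{aligned}&w(u)-e_J\,\mathbf 1[u\ge x]&&\text{in a start slot,}\\&w(u)-e_J\,\mathbf 1[u<x]&&\text{in an end slot,}\\&w(u)&&\text{in a slot without owner.}\end{aligned}\tag{3}$$

To achieve this, let $\nu^*$ be the concatenation of all patterns, and let the forecast be $C+R(t)+\nu^*(t)$. Consider a slot that begins at the integer $t_0$. We have $R(t_0+u)=R(t_0)+R(u)$. Every non-rigid job other than the owner is active either throughout this slot or not at all, independently of its delay. Let $L$ be the total power of the active ones. A rigid job of power $C+R(t_0)-L-\alpha$ that covers exactly this slot yields (3). We choose the integer $C$ last, large enough that the forecast and all these powers are positive.

**Chains.** Let $q_i$ be the number of terms in which $x_i$ occurs. Create jobs $X_{i,0},\dots,X_{i,q_i}$ of power $e$, with slots of length $m$. Denote their delays by $x_{i,0},\dots,x_{i,q_i}$.

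The symbols ⊕ and ⊖ stand for *fillers*. A filler is a slot of length $M$ without owner and with profile $\alpha+R(u)$, where each filler gets its own $\alpha$ below. Concatenate the following blocks in the given order.

1. Once: ⊕ ⊖.
2. For each $i$: ⊕ start$(X_{i,0})$ ⊖.
3. For each $i$ and $h=1,\dots,q_i$: ⊕ start$(X_{i,h})$ ⊖ end$(X_{i,h-1})$ ⊕ ⊖.
4. For each $i$: ⊕ end$(X_{i,q_i})$ ⊖.

In blocks of types 2 and 4, the owned slot has profile $e+2m+R(u)$. In a block of type 3, both owned slots have profile $g'$, where $g$ is the $h$-th term containing $x_i$.

The last ⊖ of each block is called a *reset*. In a block of type 3, the time from the start of $X_{i,h}$ to the end of $X_{i,h-1}$ is called a *link*. Removing all resets and links leaves a sequence of intervals, the *charging periods*. Each charging period contains exactly one ⊕, and each link contains exactly one ⊖.

By (3), the net energy $\int D_\pi$ of a charging period is a constant plus the following *value*.

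| Block type | 1 | 2 | 3, before the link | 3, after the link | 4 |
|---|---|---|---|---|---|
| Value | $0$ | $e\,x_{i,0}$ | $g(x_{i,h})$ | $-g(x_{i,h-1})$ | $-e\,x_{i,q_i}$ |

The two owned slots contribute $-(f_g(m)-f_g(x_{i,h}))-f_g(x_{i,h-1})$ to the net energy of the link.

**Groups.** We partition the charging periods into groups and give each group a constant $\gamma$.

- The first period forms a group by itself, with $\gamma=0$.
- For each variable, its periods of types 2 and 4 form a group with $\gamma=0$.
- Each equation with constant $c$ yields two groups. The first has $\gamma=c$. It contains the period before the link for each term with sign $+$, and the period after the link for each term with sign $-$. The second has $\gamma=-c$ and contains the other period of each of these terms.

Let $P_1,\dots,P_r$ be the periods of a group in order of time, with values $v_1,\dots,v_r$. For each $l<r$, add a *carrier* job of power 1. Its slots have length $M$ and profile $2M+1+R(u)$. Insert its start slot directly after the ⊕ of $P_l$, and its end slot directly after the ⊕ of $P_{l+1}$.

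Write the delay of this carrier as $M/2+\zeta_l$ with $|\zeta_l|\le M/2$, and put $\zeta_0=\zeta_r=0$. Up to constants, the carrier adds $\zeta_l$ to the net energy of $P_l$ and subtracts $\zeta_l$ from that of $P_{l+1}$.

**Fillers.** Choose the constant $\alpha$ of each filler so that the net energies are

$$\begin{aligned}&H/\lambda_{\rm in}+v_l+\zeta_l-\zeta_{l-1}+\gamma\,\mathbf 1[l=1]&&\text{for the charging period }P_l,\\&-\lambda_{\rm out}H+f_g(x_{i,h})-f_g(x_{i,h-1})&&\text{for a link,}\\&-\lambda_{\rm out}H&&\text{for a reset.}\end{aligned}\tag{4}$$

This gives $\alpha=H/(\lambda_{\rm in}M)+\alpha'$ for a ⊕ and $\alpha=-\lambda_{\rm out}H/M+\alpha'$ for a ⊖. Each $\alpha'$ is independent of $H$ and polynomially bounded in $k,q,U$.

Let $\Lambda$ be a polynomially bounded integer that is at least every $|\alpha'|+2M$ and at least the absolute net power in every owned slot. Set $H=M\Lambda/\lambda_{\rm out}$. Then the net power is nonnegative in every ⊕ and nonpositive in every ⊖. By (3) and the choice of profiles, it is therefore nonnegative throughout each charging period and nonpositive throughout each link and reset. This holds for all schedules.

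Moreover, $\lambda_{\rm in}D_\pi\le H/M+\Lambda\le 2H/M\le Hb_\ell/b_c$ at all times. So the loading speed never binds.

**Correctness.** We show that the system is solvable if and only if there is a feasible schedule.

(⇒) Given a solution, give all jobs $X_{i,h}$ the delay $x_i$. Then $\gamma+v_1+\dots+v_r=0$ in every group. Put $\zeta_l=-(\gamma+v_1+\dots+v_l)$ for $1\le l<r$. We have $|\zeta_l|\le U+(q+2)em\le M/2$, and $\zeta_l$ is an integer in discrete mode.

By (4), each charging period offers the battery exactly $H$, which fills it from any nonnegative level. Each link and each reset takes exactly $H$. The schedule is thus feasible for every initial level.

(⇐) Consider a feasible schedule. By (1), no link takes more than $H$ from the battery. Since $f_g$ is strictly increasing, (4) gives

$$x_{i,0}\le x_{i,1}\le\dots\le x_{i,q_i}.$$

A reset takes exactly $H$, so the battery is full before it and empty after it. Each charging period of type 2 or 4 lies between two resets, so its net energy is at least $H/\lambda_{\rm in}$. When we sum (4) over the group of $x_i$, the carrier cancels, and we get $x_{i,0}\ge x_{i,q_i}$. Hence all delays in the chain have a common value $x_i$.

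Now every link also takes exactly $H$. So every charging period except the first starts with an empty battery and ends with a full one, and its net energy is at least $H/\lambda_{\rm in}$. Summing (4) over a group gives $\gamma+v_1+\dots+v_r\ge0$. For the two groups of an equation, this says that its left-hand side is both nonnegative and nonpositive. Thus the delays of the jobs $X_{i,0}$ solve the system.

**Size.** There are $1+2k+2q$ charging periods, each with at most two carrier slots. So there are $O(k+q)$ slots and jobs. All numbers are polynomially bounded in $k,q,U$. In discrete mode, each $M\alpha'$ is an integer. After multiplication by $\theta=b_c\lambda_{\rm out}/(M\Lambda)$, all powers and forecast values therefore have the common denominator $M^2\Lambda$ times a constant that depends on the battery.

Apart from writing down $\nu^*$ and listing the forecast, the construction takes a number of arithmetic operations polynomial in $k$ and $q$. This gives both time bounds. ∎

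### B.3 Proof of Theorem 6

*Membership.* The certificate is the schedule. Sort the events and piece boundaries, and split each cell where $D_\pi$ passes $0$ or $b_\ell/\lambda_{\rm in}$. On each resulting cell, $\psi(D_\pi)$ is affine and does not change sign. A real RAM can compute $S_\pi$ at all cell boundaries and apply Observation 1. By (F4), the problem is in ∃ℝ.

*Part 1.* Take an instance of (F3). Use continuous mode with $m=4$ and $\sigma=2$. Keep the linear equations. For each original variable $x$, add fresh variables $v,w$ and the equations $2x-v=1$ and $x+w=2$. These are solvable in $[0,4]$ exactly if $x\in[1/2,2]$. Replace each equation $xy=1$ by

$$s=x+y,\qquad s^2-x^2-y^2=2,$$

where $s$ is fresh. The result is an equivalent system with linearly many terms, all plain. Lemma 5 turns it into an instance with a positive increasing ramp. With $\sigma=-2$, the same argument gives a positive decreasing ramp.

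*Part 2.* Let $F^*$ be the fixed forecast. Fix a rational point $t^*$ in the interior of a piece with slope $\sigma^*\ne0$. Since $F^*\ge0$, we have $F^*(t^*)>0$.

Take the instance from Part 1 for a lossless battery with $b_c=b_\ell=1$. Choose its ramp $F(t)=F(0)+\sigma't$ so that $\sigma'$ has the sign of $\sigma^*$. For a rational $\delta>0$, put $\eta=\delta\sigma^*/\sigma'>0$. Map time $t$ to $t^*+\delta t$, multiply the forecast, all powers, and the loading speed by $\eta$, and multiply the initial level and the capacity by $\eta\delta$. This preserves feasibility. The forecast becomes $\eta F(0)+\sigma^*(t-t^*)$ on $[t^*,t^*+\delta\tau)$.

Choose $\delta$, of polynomial encoding length, so small that this interval lies inside the piece and $\eta F(0)<F^*(t^*)$. Now use the forecast $F^*$ and add a rigid job of power $F^*(t^*)-\eta F(0)$ that covers the interval. The net power on the interval is unchanged. Outside it, no job runs and $F^*\ge0$. The only effect is therefore on the battery level at $t^*$, which is irrelevant by item 4 of Lemma 5. ∎

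## C Additional Material for Section 7

### C.1 Proof of Theorem 9

All times in this proof are integers. Put

$$\mu=2n+1,\quad K=\lceil\mu(2\mu+1)/\varepsilon\rceil,\quad\delta=b_c/K,\quad\kappa=K+\mu,\quad\beta_0=\lceil b_0/\delta\rceil+\mu\le\kappa .$$

Guess the order $0=t_0\le t_1\le\dots\le t_{2n}\le t_\mu=\tau$ of the events, with each start before the corresponding end. This fixes the total power $L_i$ of the jobs active in *segment* $i$, which is $[t_{i-1},t_i)$. For $0\le t\le\tau$, let

$$P_i(t)=\sum_{u=0}^{t-1}\psi(F(u)-L_i),\qquad Q_i(t)=\lfloor P_i(t)/\delta\rfloor .$$

The *rounded battery* starts at level $\beta_0$. In step $u$ of segment $i$, its level changes by $Q_i(u+1)-Q_i(u)$ and is then capped at $\kappa$. A schedule with the guessed order is *good* if

- **(G1)** the rounded battery is never negative, and
- **(G2)** $P_i(t)-P_i(s)\ge-b_c$ for all $i$ and all $t_{i-1}\le s\le t\le t_i$.

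Let $Z(t)$ be the sum of the rounded changes up to time $t$, without capping. The changes telescope within each segment, so

$$\big|\delta\,(Z(t)-Z(s))-(S_\pi(t)-S_\pi(s))\big|\le\mu\delta\qquad\text{for all }s\le t.\tag{5}$$

As in (1), condition (G1) is equivalent to $Z(t)\ge-\beta_0$ and $Z(t)-Z(s)\ge-\kappa$ for all $s\le t$. By (1) and (5), every feasible schedule is good for its order.

**Good schedules need little external energy.** For a good schedule, (G1) and (5) give

$$S_\pi(t)\ge-b_0-(2\mu+1)\delta,\qquad S_\pi(t)-S_\pi(s)\ge-b_c-2\mu\delta.\tag{6}$$

Run the true battery. Whenever a step would end at a level $-w<0$, call $w$ a *shortfall* and raise the forecast in this step by $\lambda_{\rm out}w\le w$. The step then ends at level 0.

Cut time into stretches at the moments when the battery is full. Consider a stretch that starts at $s$ and whose last shortfall occurs in the step ending at $t$. Nothing is discarded at the capacity between $s$ and $t$. So the shortfalls of the stretch sum to $-(b+S_\pi(t)-S_\pi(s))$, where $b=b_0$ if $s=0$ and $b=b_c$ otherwise.

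By (6), this sum is at most $(2\mu+1)\delta$. By (G2), it can be positive only if $s=0$ or some event lies strictly between $s$ and $t$. So at most $\mu$ stretches have a shortfall, and the external energy is at most $\mu(2\mu+1)\delta\le\varepsilon b_c$.

**Finding a good schedule.** Guess the levels $\beta_1,\dots,\beta_\mu\in\{0,\dots,\kappa\}$ of the rounded battery at the times $t_1,\dots,t_\mu$.

For segment $i$ and a time $s$, the *run from $s$* has level $\beta_{i-1}$ at time $s$. It then follows the changes of $Q_i$, capped at $\kappa$, all the way to time $\tau$. Call $s$ *filling* if this run is at level $\kappa$ at some time without having been negative before.

For each $i$, we additionally guess the residues of $Q_i(t_{i-1})$ and $Q_i(t_i)$ modulo $\kappa+1$, and whether $t_{i-1}$ is filling. Let $A_i$ be the set of pairs $s\le t$ such that

- the choice $(t_{i-1},t_i)=(s,t)$ agrees with these three guesses and satisfies (G2) for segment $i$, and
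- the run from $s$ is nonnegative on $[s,t]$ and is at least $\beta_i$ at time $t$.

The battery update is monotone in the level. Hence a schedule is good if and only if, for some guess, $(t_{i-1},t_i)\in A_i$ for all $i$.

*Claim. Each $A_i$ is closed under coordinatewise maximum.*

It suffices to consider $(s,t),(s',t')\in A_i$ with $s\le s'\le t'\le t$ and to show that $(s',t)\in A_i$. This pair agrees with the three guesses, and it inherits (G2) from $(s,t)$. Let $B$ and $B'$ be the runs from $s$ and from $s'$.

*Case 1: $B(s')\le\beta_{i-1}$.* Then $B'\ge B$ on $[s',t]$, and we are done.

*Case 2: $B(s')>\beta_{i-1}$.* Suppose that $B$ was never capped on $[s,s']$. Then

$$B(s')=\beta_{i-1}+Q_i(s')-Q_i(s)\equiv\beta_{i-1}\pmod{\kappa+1}.$$

Both $B(s')$ and $\beta_{i-1}$ lie in $\{0,\dots,\kappa\}$, so they are equal, a contradiction. Thus $s$ is filling, and therefore so is $s'$.

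Let $z$ be the first time with $B'(z)=\kappa$. Then $B'$ is nonnegative on $[s',z]$. Also, $B\ge B'$ from time $s'$ on.

- If $z\le t$, then $B(z)=\kappa$ as well. The two runs coincide from time $z$ on, and we are done.
- If $z>t$, then $B'$ is nonnegative and never capped on $[s',t]$. Hence $B'(t)-B'(t')=Q_i(t)-Q_i(t')\equiv0\pmod{\kappa+1}$. It follows that $B'(t)=B'(t')\ge\beta_i$.

This proves the claim.

The time windows and the conditions $t_0=0$ and $t_\mu=\tau$ only restrict the domains of the variables $t_i$. The remaining constraints say that each job ends $\ell_j$ steps after it starts. They are also closed under maximum.

We now apply arc consistency as in [7]. Repeatedly delete any value of a variable that has no partner in some binary constraint. If a domain becomes empty, then the guess has no solution. Otherwise, give each variable its largest remaining value. For a constraint whose variables get the values $u^*$ and $v^*$, there are allowed pairs $(u^*,v)$ and $(u,v^*)$ with $v\le v^*$ and $u\le u^*$. Their maximum $(u^*,v^*)$ is allowed too. So we obtain a good schedule.

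If no guess succeeds, then no good schedule exists and the instance is infeasible. There are at most $(2n)!\,(2(\kappa+1)^3)^{\mu}=(n/\varepsilon)^{O(n)}$ guesses, and each takes polynomial time. ∎

### C.2 Proof of Theorem 10

Take an instance of (F5), and use discrete mode with $m=N^2$. Introduce a variable $x_i$ for each vertex and a variable $y_{ij}$ for each edge. Require

$$x_i\in\{0,\dots,N-1\},\qquad y_{ij}=Nx_i+x_j,\qquad y_{ij}\in\{Na+b:(a,b)\in E_{ij}\}.$$

Base-$N$ representations are unique, so these constraints are solvable exactly for yes-instances. By Section 6.2, they form a system with $O(h)$ variables and terms and with $U=O(N^2)$, for any choice of $\sigma$.

Lemma 5 gives, in polynomial time, an equivalent instance of AbS with $n=\Theta(h)$ jobs and a positive forecast. For $\sigma=2$, each forecast value exceeds the previous one by at least $\theta$. For $\sigma=0$, the only possible values are $\theta C$ and $\theta(C+1)$. The first two claims now follow from (F5).

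For the last claim, consider a constructed no-instance. Every schedule violates an inequality of (1) at integer times. By item 4 of Lemma 5, and since the battery is fixed, the violation is at least $1/W$ for some $W$ that is polynomial in $h$ and $N$. Raising the forecast by a total of $w$ raises each difference $S_\pi(t)-S_\pi(s)$ by at most $w/\lambda_{\rm out}$. So every schedule needs at least $\lambda_{\rm out}/W$ external energy.

With $\varepsilon=\min\{1/2,\ \lambda_{\rm out}/(2Wb_c)\}$, an algorithm for the task of Theorem 9 therefore outputs a schedule exactly on the yes-instances. Since $1/\varepsilon$ is polynomial in $h$ and $N$, the bound follows from (F5). ∎
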